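\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{mainresult}{Main Result}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\sstar}{S^\star}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\Var}{Var}

\title{Multi-Agent Contracts with Nearly Submodular Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multi-agent contract problem with binary actions when the reward function is only approximately submodular. D\"utting, Ezra, Feldman and Kesselheim showed that submodular rewards admit a constant-factor approximation, while subadditive rewards within a factor $1+O(n^{-1/2})$ of submodular can force a loss of $\Omega(\sqrt n)$ with $n$ agents. We determine how the guarantee depends on this distance. Throughout, the reward is XOS or subadditive, lies within a factor $1+\eps$ of an unknown monotone submodular function for some $\eps\in[0,1]$, and is accessed by polynomially many queries.

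For subadditive rewards, the best ratio with value and demand queries is $\Theta(\min\{1+\eps n,\sqrt n\})$. A randomized algorithm attains this ratio with value queries alone as long as $\eps\le n^{-1/4}$. Beyond that point, the best ratio with value queries is $(\eps n)^{2/3}$ up to a logarithmic factor. For XOS rewards and value queries, the best ratio is constant up to $\eps=n^{-1/2}$, and is $(\eps^2n)^{2/3}$ up to polylogarithmic factors from there on.

Our algorithms run in polynomial time and need not know $\eps$. Our lower bounds are unconditional, apply to randomized algorithms, and hold even if the nearby function is gross substitutes.
\end{abstract}

\section{Introduction}\label{sec:intro}

A principal who hires a team usually sees whether the project succeeded, but not who worked on it. She must therefore motivate each member with a share of the joint outcome \citep{Hol82}. The share that an agent requires depends on how much his effort adds to that of the others, which makes the choice of the team a combinatorial problem \citep{BFNW12}.

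\citet{DEFK23} showed that this problem has a constant-factor approximation for submodular rewards, given value queries, and for XOS rewards, given demand queries as well. They also found that the guarantee is fragile. Their $\Omega(\sqrt n)$ lower bound for subadditive rewards uses functions that are within a factor $1+3/(3+\sqrt n)$ of a submodular function, and they single out this rapid deterioration as a difference between contracts and combinatorial auctions.

Submodularity is a modeling assumption, and one would not expect a success probability to satisfy it exactly. It is thus natural to ask how large a deviation the constant-factor guarantee survives, and what happens afterwards. Could a much smaller deviation already cost a factor of $\sqrt n$? Does a larger one cost more? We answer these questions for XOS and subadditive rewards, under both kinds of queries.

\paragraph{Model -- Key ingredients.}
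There is a set $A$ of $n$ agents. Agent $i$ either works, at cost $c_i\ge0$, or shirks. If the agents in $S$ work, the principal's expected reward is $f(S)$, where $f$ is monotone and $f(\emptyset)=0$. To make $S$ an equilibrium, she has to promise each $i\in S$ the share $c_i/f(i\mid S\setminus\{i\})$ of the reward, where $f(i\mid S)=f(S\cup\{i\})-f(S)$. She therefore wants to maximize
\[
g(S)=\Bigl(1-\sum_{i\in S}\frac{c_i}{f(i\mid S\setminus\{i\})}\Bigr)f(S).
\]
We call $f$ \emph{$\eps$-nearly submodular} if $h\le f\le(1+\eps)h$ for some monotone submodular function $h$. Here $f$ is the true reward. It determines the agents' incentives and the principal's utility, and it is the function that an algorithm queries. The function $h$ is not given.

\subsection{Our Contribution}

We determine the best approximation ratio for every $\eps\in[0,1]$, up to constant or polylogarithmic factors; see Table~\ref{tab:main}. Our first main result gives the upper bounds.

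\begin{mainresult}[Theorem~\ref{thm:alg}]
Let $f$ be subadditive and $\eps$-nearly submodular, with $\eps\in[0,1]$. The following ratios can be achieved in polynomial time:
\begin{itemize}
\item $O(\min\{1+\eps n,\sqrt n\})$ with value and demand queries;
\item $O(\min\{1+\eps n,\sqrt n+(\eps n)^{2/3}\})$ with value queries and randomization;
\item $O(1+(\eps^2n)^{2/3})$ with value queries and randomization, if $f$ is also XOS.
\end{itemize}
\end{mainresult}

Our second main result shows that these bounds are essentially the best possible.

\begin{mainresult}[Theorems~\ref{thm:demand} and~\ref{thm:value}]
Let $\eps\in(0,1]$. On $\eps$-nearly submodular rewards, every randomized algorithm that makes polynomially many queries loses a factor of:
\begin{itemize}
\item $\Omega(\min\{1+\eps n,\sqrt n\})$ for subadditive rewards, with value and demand queries;
\item $\Omega((\eps n)^{2/3}/\log n)$ for subadditive rewards and $\eps\ge n^{-1/4}$, with value queries;
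\item $\Omega((\eps^2n/\log^2n)^{2/3})$ for XOS rewards, with value queries.
\end{itemize}
In each case the nearby submodular function can be taken to be gross substitutes.
\end{mainresult}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|c|c|c|c|}
\hline
\textbf{Reward}&\textbf{Queries}&$[0,n^{-1}]$&$[n^{-1},n^{-1/2}]$&$[n^{-1/2},n^{-1/4}]$&$[n^{-1/4},1]$\\
\hline
XOS&value, demand&\multicolumn{4}{c|}{$\Theta(1)^\dagger$}\\
\hline
XOS&value&\multicolumn{2}{c|}{$\Theta(1)$}&\multicolumn{2}{c|}{$\widetilde\Theta((\eps^2n)^{2/3})$}\\
\hline
Subadditive&value, demand&$\Theta(1)$&$\Theta(\eps n)$&\multicolumn{2}{c|}{$\Theta(\sqrt n)^\dagger$}\\
\hline
Subadditive&value&$\Theta(1)$&$\Theta(\eps n)$&$\Theta(\sqrt n)$&$\widetilde\Theta((\eps n)^{2/3})$\\
\hline
\end{tabular}
\caption{The best ratio of a randomized algorithm with polynomially many queries on $\eps$-nearly submodular rewards, by range of $\eps$. Entries marked $\dagger$ follow from \citet{DEFK23} and \citet{EFMS26}. The two $\widetilde\Theta$ entries leave gaps of $O(\log^{4/3}n)$ for XOS and $O(\log n)$ for subadditive rewards.}
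\label{tab:main}
\end{table}

We point out three consequences. First, the example of \citet{DEFK23} sits at a corner of the trade-off: no distance $o(n^{-1/2})$ causes a loss of order $\sqrt n$. The constant-factor guarantee for subadditive rewards ends much earlier, and holds exactly when $\eps=O(1/n)$.

Second, XOS rewards are far more robust. At the distance $\Theta(n^{-1/2})$ of that example, they still admit a constant-factor approximation with value queries alone. This fails once $\eps=\omega(\sqrt{\log n/n})$. At $\eps=1/\log n$ the loss is $\widetilde\Omega(n^{2/3})$, although the reward is within $1+o(1)$ of gross substitutes. For comparison, the value-query lower bound of \citet{EFS24} for arbitrary XOS rewards is $\Omega(n^{1/6})$.

Third, the value-query ratio for subadditive rewards has a plateau. It stays at $\Theta(\sqrt n)$ while $\eps$ grows from $n^{-1/2}$ to $n^{-1/4}$, and then rises again. Up to $\eps=n^{-1/4}$, demand queries improve the worst-case ratio by at most a constant factor. For $\eps\ge n^{-1/4+\Omega(1)}$, they improve it by a polynomial factor.

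\subsection{Our Techniques}

A deviation from submodularity has two effects, and the plateau appears because the first saturates before the second catches up with it. The first effect is on incentives.

\begin{example}[A small spike]
Let $1\le\sigma\le\sqrt n$, let $h(S)=\sigma+|S|$ for $S\ne\emptyset$, and let all costs be $\sigma/(2n)$. Under $h$, a profitable team has fewer than $2n/\sigma$ members, so the principal gets at most $3n/\sigma$. Now raise the value of the set $A$ by $\sigma$. The function remains subadditive, and it changes by a factor of at most $1+\sigma/n$. But all marginals at $A$ become $\sigma+1$, and the principal gets at least $n/2$.
\end{example}

The second effect is on information. If the value of a set depends on how many agents of a hidden group it contains, a small perturbation can erase this dependence on every set that an algorithm is likely to query.

\paragraph{Approximation algorithms.}
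Following \citet{DEFK23}, we give each agent a price proportional to $\sqrt{c_i}$. We show that for any subadditive reward, a set whose value exceeds its price by a margin can be turned into a contract worth half that margin (Lemma~\ref{lem:witness}). We call such a set a \emph{witness}. A demand query finds a witness whenever there is one.

With value queries the difficulty is that each marginal of $f$ can differ from that of $h$ by $\eps h(S)$. We therefore work with expected marginals with respect to a random set. After scaling, their errors are the inner products of $f-h$ with orthonormal functions, so Bessel's inequality bounds the sum of their squares. If each agent is sampled with probability inversely proportional to his price, then the total error on \emph{any} set $X$ is $O(\eps\sqrt{n\,p(X)})$ in suitable units, where $p(X)$ is the price of $X$ (Lemma~\ref{lem:search}). The error thus depends on the price of the optimal team, which the incentive constraints control, and not on its size.

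\paragraph{Inapproximability results.}
The bound for demand queries is a rescaling of the construction of \citet{DEFK23}, with a short counting argument that works for all $\eps$.

The main construction is for value queries. We hide a random set $T$, and move $|S\cap T|$ toward its expectation as far as the tolerance $\eps$ allows. The resulting function has complementarities, since agents outside $T$ raise the marginals of agents in $T$. We repair this by adding a concave function of $|S|$. The added reward also helps the algorithm, whose utility grows with the square of its slope, so the slope must be small. We show that a slope that is only logarithmic, measured against the expectation of $|S\cap T|$, makes the function exactly XOS (Lemma~\ref{lem:xos}). For subadditive rewards we also place a spike at $T$, so that both effects act on the same team.

\subsection{Related Work}

\paragraph{Computational approaches to multi-agent contracts.}
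The closest work is \citet{DEFK23}, from which we take the model, the square-root prices, the decomposition of the benchmark, and the idea of a hidden spike. \citet{EFS24} prove their $\Omega(n^{1/6})$ bound by hiding a small team among agents of equal cost, as we do. \citet{EFMS26} give an $O(\sqrt n)$-approximation for all subadditive rewards with value and demand queries, even with combinatorial actions. The $\sqrt n$ term in our demand-query upper bound is their result. Their proof also bounds the total cost by a singleton value and splits the agents into blocks, as we do in Lemmas~\ref{lem:bench} and~\ref{lem:witness}. For exactly submodular rewards, \citet{FSS26} improve the constants and prove APX-hardness for gross substitutes. See \citet{Fel25} for a survey.

\paragraph{Optimization with approximate structure.}
\citet{HS16} maximize nearly submodular functions over sets of size $k$. They obtain a constant factor when $\eps$ is a small multiple of $1/k$, and rule one out when $\eps\ge n^{-1/2+\Omega(1)}$. Using the tolerance to mask a hidden set is an idea from their lower bound, in which the function need not be complement-free. Hidden-set arguments for XOS functions appear in \citet{MSV08}. Averaging over random perturbations has been used against random noise in submodular maximization \citep{HaS17}, and against adversarial noise in convex optimization \citep{RL16}. Our averaging uses the multilinear extension \citep{CCPV11}. \citet{RTV17} study the robustness of welfare guarantees for valuations close to gross substitutes.

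\subsection{Organization}

Section~\ref{sec:prelim} contains the definitions. The algorithms are in Section~\ref{sec:alg}, and the lower bounds are in Section~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{The contract design problem.}
An instance consists of agents $A=[n]$, costs $c_i\ge0$, and a monotone function $f:2^A\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. As shown by \citet{DEFK23}, finding the best contract together with a pure Nash equilibrium amounts to maximizing the function $g$ from Section~\ref{sec:intro}. In its definition $0/0=0$, and $g(S)=-\infty$ if some $i\in S$ has positive cost and zero marginal. Dividing $f$ and all costs by a common constant divides $g$ by that constant, so we do not insist that $f\le1$.

We write $\sstar$ for a maximizer of $g$, and call $S$ a \emph{$\gamma$-approximation} if $\gamma g(S)\ge g(\sstar)$. A randomized algorithm \emph{loses a factor $\gamma$} on a class of instances if, on some instance of the class with $g(\sstar)>0$, its output $S$ satisfies $g(S)\le g(\sstar)/\gamma$ with probability at least $1-2/n$. For $\gamma\le n$, its expected utility is then at most $3g(\sstar)/\gamma$.

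\paragraph{Classes of reward functions.}
A function $f$ is \emph{submodular} if $f(i\mid S)\ge f(i\mid S')$ whenever $S\subseteq S'$ and $i\notin S'$. It is \emph{XOS} if it is a maximum of nonnegative additive functions, and \emph{subadditive} if $f(S\cup S')\le f(S)+f(S')$ for all $S,S'$. For monotone functions with $f(\emptyset)=0$, each class is contained in the next \citep{LLN06}. All rewards in this paper are subadditive, so $f(i\mid S)\le f(\{i\})$.

\begin{definition}
Let $\eps\in[0,1]$. A function $f$ is \emph{$\eps$-close to $h$} if $h(S)\le f(S)\le(1+\eps)h(S)$ for all $S$. It is \emph{$\eps$-nearly submodular} if it is $\eps$-close to some monotone submodular function.
\end{definition}

In our lower bounds, $h$ is the sum of a nonnegative additive function and a nondecreasing concave function of $|S|$. Such functions are submodular, and in fact gross substitutes \citep[see][]{PL17}.

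\paragraph{Primitives for accessing $f$.}
A \emph{value query} returns $f(S)$. A \emph{demand query} takes prices $p\in\mathbb R^n_{\ge0}$ and returns a maximizer of $f(S)-p(S)$, where $p(S)=\sum_{i\in S}p_i$. Ties are broken by a fixed order on sets. Queries and arithmetic operations, including square roots, take unit time.

\paragraph{Auxiliary facts.}
For $\kappa\ge1$, we call $f$ \emph{$\kappa$-bounded} if $\sum_{i\in S}f(i\mid S\setminus\{i\})\le\kappa f(S)$ for all $S$. The first part of the next lemma is standard.

\begin{lemma}\label{lem:kappa}
XOS functions are $1$-bounded, and $\eps$-nearly submodular functions are $(1+\eps n)$-bounded.
\end{lemma}

\begin{proof}
Let $h$ be XOS, and let $a\le h$ be additive with $a(S)=h(S)$. Then $h(i\mid S\setminus\{i\})\le a(\{i\})$ for $i\in S$, and these bounds sum to $h(S)$. If $f$ is $\eps$-close to $h$, then $f(i\mid S\setminus\{i\})\le h(i\mid S\setminus\{i\})+\eps h(S)$. The sum over $i\in S$ is at most $(1+\eps n)h(S)\le(1+\eps n)f(S)$.
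\end{proof}

We also use three standard inequalities \citep[see][]{BLM13}.
\begin{itemize}
\item \emph{Hoeffding:} the average of $m$ independent $[0,1]$-valued variables deviates from its mean by more than $t$ with probability at most $2e^{-2mt^2}$.
\item \emph{Bernstein:} a binomial variable with mean $x$ deviates from $x$ by more than $t$ with probability at most $2\exp(-t^2/(2x+2t/3))$.
\item \emph{Efron--Stein:} if a random set $R$ contains its elements independently, then every set function $h$ satisfies $\Var[h(R)]\le\sum_i\E[(h(R)-h(R\setminus\{i\}))^2]$.
\end{itemize}

\section{Approximation Algorithms for XOS and Subadditive}\label{sec:alg}

This section proves the upper bounds in Table~\ref{tab:main}.

\begin{theorem}\label{thm:alg}
Let $\eps\in[0,1]$, and let $f$ be subadditive and $\eps$-nearly submodular. There are polynomial-time algorithms, which do not need to know $\eps$, with the following guarantees.
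\begin{enumerate}
\item With value and demand queries, a deterministic algorithm returns an $O(\min\{1+\eps n,\sqrt n\})$-approximation.
\item With value queries, a randomized algorithm returns an $O(\min\{1+\eps n,\sqrt n+(\eps n)^{2/3}\})$-approximation with probability $1-2^{-\Omega(n)}$.
\item If $f$ is also XOS, the algorithm of part 2 returns an $O(1+(\eps^2n)^{2/3})$-approximation with probability $1-2^{-\Omega(n)}$.
\end{enumerate}
\end{theorem}

\subsection{Decomposing the Benchmark}

Let $G=\max\{0,\max_ig(\{i\})\}$ and $A'=\{i\in A: c_i\le f(\{i\})/2\}$. Every $i\in A'$ has $f(\{i\})\le2g(\{i\})\le2G$. The following lemma adapts the decomposition and the Cauchy--Schwarz argument of \citet{DEFK23}. It bounds the costs of the optimal team in two ways.

\begin{lemma}\label{lem:bench}
Let $f$ be subadditive and $\kappa$-bounded, and suppose $g(\sstar)>0$. Then $T=\sstar\cap A'$ satisfies
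\[
g(\sstar)\le f(T)+G,\qquad \sum_{i\in T}c_i\le2G,\qquad \Bigl(\sum_{i\in T}\sqrt{c_i}\Bigr)^2\le\kappa\,(f(T)+G).
\]
\end{lemma}

\begin{proof}
For $i\in\sstar$, let $m_i=f(i\mid\sstar\setminus\{i\})$ and $\alpha_i=c_i/m_i$. Since $g(\sstar)>0$, we have $\sum_i\alpha_i<1$ and $c_i=\alpha_im_i$. As $m_i\le f(\{i\})$, every agent in $\sstar\setminus A'$ has $\alpha_i>1/2$. So there is at most one such agent $j$. Let $\beta=1-\alpha_j$ if $j$ exists, and $\beta=1$ otherwise. We claim that
\begin{equation}\label{eq:beta}
\beta f(\sstar)\le f(T)+G.
\end{equation}
This is clear if $j$ does not exist. Otherwise it follows from $f(\sstar)\le f(T)+f(\{j\})$ and $\beta f(\{j\})\le f(\{j\})-c_j\le G$.

The first bound follows from \eqref{eq:beta}, because $g(\sstar)\le\beta f(\sstar)$. For the second, $\sum_{i\in T}c_i\le\sum_{i\in T}\alpha_if(\{i\})\le2G$. For the third, Cauchy--Schwarz gives
\[
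\Bigl(\sum_{i\in T}\sqrt{c_i}\Bigr)^2\le\Bigl(\sum_{i\in T}\alpha_i\Bigr)\Bigl(\sum_{i\in T}m_i\Bigr)\le\beta\kappa f(\sstar),
\]
and we apply \eqref{eq:beta} again.
\end{proof}

In particular, $g(\sstar)\le(2n+1)G$. If $G=0$ the empty set is optimal, so we assume $G>0$ from now on.

\subsection{Relaxing the Problem}

Fix a \emph{level} $u\ge4G$ and define prices $p_i=\sqrt{10\,u\,c_i}$. A \emph{witness} at level $u$ is a set $B\subseteq A'$ with
\[
f(B)\ge p(B)+u.
\]
This condition does not mention marginals, and $g(B)$ may well be $-\infty$. Nevertheless, a witness contains a profitable team.

\begin{lemma}\label{lem:witness}
Let $f$ be subadditive. Given a witness at level $u\ge4G$, one can compute a set $U$ with $g(U)\ge u/2$ in polynomial time with value queries.
\end{lemma}

\begin{proof}
Let $B$ be the witness. Removing an agent lowers its value by at most $2G\le u/2$. So $B$ remains a witness after we remove all agents with $p_i>u/2$. We can then split $B$ greedily into parts $P_1,\dots,P_m$ with $2u\le p(P_j)\le5u/2$, and a remainder $P_0$ with $p(P_0)<2u$. By subadditivity,
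\[
\sum_{j=0}^m\bigl(f(P_j)-p(P_j)\bigr)\ge u.
\]
Hence either $f(P_j)\ge p(P_j)$ for some $j\ge1$, or $f(P_0)-p(P_0)\ge u$. In both cases we have a part $P$ with $p(P)\le5u/2$ and $f(P)-p(P)/2\ge u$.

Starting from $P$, repeatedly remove an agent $i$ whose marginal in the current set is below $p_i/2$. Each removal increases $f-p/2$. The final set $U$ therefore has $f(U)\ge u$, and $f(i\mid U\setminus\{i\})\ge p_i/2$ for all $i\in U$. Since $c_i=p_i^2/(10u)$,
\[
\sum_{i\in U}\frac{c_i}{f(i\mid U\setminus\{i\})}\le\frac{p(U)}{5u}\le\frac12.
\]
Thus $g(U)\ge f(U)/2\ge u/2$.
\end{proof}

\subsection{Computing a Witness via a Value Oracle}

We now search for a witness without demand queries. Dividing rewards, costs and prices by $u$, we may assume that $u=1$.

For $q\in[0,1]^{A'}$, let $R\sim q$ be the random subset of $A'$ that contains each $i$ independently with probability $q_i$. Define
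\[
F(q)=\E[f(R)],\qquad \partial_iF(q)=\E[f(i\mid R\setminus\{i\})].
\]
The function $F$ is affine in each coordinate $q_i$, with slope $\partial_iF(q)$. Algorithm~\ref{alg:search} starts from a distribution of expected price at most $1$, and raises the probability of any agent whose expected marginal is well above his price.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Searching for a witness with value queries}\label{alg:search}
\KwData{A function $f$ with $f(\{i\})\le1$ for $i\in A'$, and prices $p_i\ge0$}
Let $q_i=\min\{1/2,\,1/(np_i)\}$ for $i\in A'$, with $q_i=1/2$ if $p_i=0$\;
\Repeat{$q$ did not change}{
For each $i$ with $q_i<1/2$, estimate $\partial_iF(q)$ by averaging $n^3$ fresh samples\;
If some such $i$ has an estimate of at least $3p_i$, pick one and set $q_i=1/2$\;
}
Draw $n^2$ independent sets $R\sim q$\;
\Return{one of them with $f(R)\ge p(R)+1$, if there is one}
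\end{algorithm}

\begin{lemma}\label{lem:search}
Let $f$ be subadditive and $\eps$-nearly submodular, with $\eps\in[0,1]$ and $f(\{i\})\le1$ for all $i\in A'$. Then either Algorithm~\ref{alg:search} returns a set with probability at least $1-2e^{-n}$, or
\begin{equation}\label{eq:cert}
f(X)\le24+8\,p(X)+20\,\eps\sqrt{n\,p(X)}\qquad\text{for all }X\subseteq A'.
\end{equation}
\end{lemma}

\begin{proof}
Call an agent \emph{low} if $q_i<1/2$. A low agent has $q_i=1/(np_i)$ and $p_i>2/n$. The algorithm computes at most $n(n+1)$ estimates, from samples that lie in $[0,1]$. By Hoeffding's inequality, all estimates are within $2/n$ of the true values, except with probability $2n(n+1)e^{-8n}\le e^{-n}$. Assume that they are. Then $q_i$ is raised only when $\partial_iF(q)\ge2p_i$, and at termination
\begin{equation}\label{eq:low}
\partial_iF(q)\le4p_i\qquad\text{for all low }i.
\end{equation}
The quantity $F(q)-2\sum_ip_iq_i$ is at least $-2$ initially and never decreases. From now on, let $q$ be the final vector and $R\sim q$. We have $\E[p(R)]\le F(q)/2+1$.

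\medskip\noindent\textbf{Case 1: $F(q)\ge6$.}
The variable $f(R)-p(R)$ has expectation at least $F(q)/2-1\ge2$ and never exceeds $n$. So it is at least $1$ with probability at least $1/n$. All $n^2$ final draws fail with probability at most $e^{-n}$.

\medskip\noindent\textbf{Case 2: $F(q)<6$.}
We show that \eqref{eq:cert} holds in this case, which completes the proof. Let $f$ be $\eps$-close to the monotone submodular function $h$, and let $d=f-h$. Define $H$ and $D$ from $h$ and $d$ as $F$ was defined from $f$. Note that $H(q)<6$.

The marginals of $h$ on $A'$ lie in $[0,1]$. The Efron--Stein inequality and Lemma~\ref{lem:kappa} give
\[
\Var[h(R)]\le\E\Bigl[\sum_{i\in R}h(i\mid R\setminus\{i\})\Bigr]\le H(q)<6.
\]
Since $0\le d\le\eps h$, it follows that $\E[d(R)^2]\le\eps^2(6+36)=42\eps^2$.

The variables $\chi_i=(\ind{i\in R}-q_i)/\sqrt{q_i(1-q_i)}$ are orthonormal, and $\E[d(R)\chi_i]=\sqrt{q_i(1-q_i)}\,\partial_iD(q)$. By Bessel's inequality,
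\[
\sum_{i\in A'}q_i(1-q_i)\,(\partial_iD(q))^2\le42\eps^2.
\]
Fix $X\subseteq A'$, and let $Y$ be the set of its low agents. For $i\in Y$ we have $1/(q_i(1-q_i))\le2np_i$. Cauchy--Schwarz now yields
\begin{equation}\label{eq:error}
\sum_{i\in Y}|\partial_iD(q)|\le\sqrt{42\eps^2\cdot2n\,p(Y)}\le10\,\eps\sqrt{n\,p(X)}.
\end{equation}

By monotonicity and submodularity, $h(Y)\le h(R)+\sum_{i\in Y}h(i\mid R\setminus\{i\})$ for every $R$. We take expectations, and use $\partial_iH=\partial_iF-\partial_iD$ together with \eqref{eq:low} and \eqref{eq:error}. This gives
\[
f(Y)\le2h(Y)\le2\bigl(6+4\,p(X)+10\,\eps\sqrt{n\,p(X)}\bigr).
\]
Finally, all agents in $Z=X\setminus Y$ have $q_i=1/2$, so $Z\cap R$ and $Z\setminus R$ have the same distribution. By subadditivity and monotonicity, $f(Z)\le2\,\E[f(Z\cap R)]\le2F(q)<12$. Adding the bounds on $f(Y)$ and $f(Z)$ proves \eqref{eq:cert}.
\end{proof}

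\subsection{Putting It All Together}

Algorithm~\ref{alg:main} doubles the level for as long as it finds witnesses. We bound the optimum using its failure at the last level.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Approximately optimal contract}\label{alg:main}
Let $S$ be a singleton with $g(S)=G$, and let $u=4G$\;
\While{true}{
Let $p_i=\sqrt{10\,u\,c_i}$ for $i\in A'$\;
\eIf{demand queries are available}{
Let the only candidate be a demand set at prices $p$, with $p_i>f(\{i\})$ for $i\notin A'$\;
}{
Let the candidates be the at most $n+1$ sets $\{i\in A':p_i\le\tau\}$, $\tau\ge0$, and the output of Algorithm~\ref{alg:search} on $(f/u,\,p/u)$, if any\;
}
\lIf{no candidate is a witness at level $u$}{\Return{$S$}}
Replace $S$ by the set obtained from a witness by Lemma~\ref{lem:witness}, and double $u$\;
}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Every round of Algorithm~\ref{alg:main} starts with $g(S)\ge u/4$. Since $g(\sstar)\le(2n+1)G$, there are $O(\log n)$ rounds, and the running time is polynomial.

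Rescale so that the last level is $u=1$. Then $G\le1/4\le g(S)$. Let $T=\sstar\cap A'$ and $V=f(T)$. By Lemma~\ref{lem:bench}, $S$ is a $(4V+1)$-approximation. It remains to bound $V$, and we may assume $V\ge1$. Let $\kappa=1$ if $f$ is XOS, and $\kappa=1+\eps n$ otherwise. Lemmas~\ref{lem:kappa} and~\ref{lem:bench} give
\begin{equation}\label{eq:prices}
p(T)\le\sqrt{10\kappa(V+1/4)}\le4\sqrt{\kappa V}\qquad\text{and}\qquad\sum_{i\in T}p_i^2\le5.
\end{equation}
The second bound implies $p(T)\le\sqrt{5n}$.

\medskip\noindent\textbf{Part 1.}
The demand set is not a witness, so neither is $T$. Hence $V<1+\min\{4\sqrt{\kappa V},\sqrt{5n}\}$, and $V=O(\min\{\kappa,\sqrt n\})$.

\medskip\noindent\textbf{Part 2.}
By Lemma~\ref{lem:search} and a union bound over the levels, \eqref{eq:cert} holds at the last level with probability $1-2^{-\Omega(n)}$. Assume that it does. Using $2\eps\sqrt{n\,p(T)}\le\eps^2n+p(T)$, we get
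\[
V\le24+10\eps^2n+18\,p(T)\le24(1+\eps n)+72\sqrt{(1+\eps n)V}.
\]
So $V=O(1+\eps n)$.

For the other bound, let $M=\max\{\sqrt n,(\eps n)^{2/3}\}$ and $C=\{i\in A':p_i\le M/n\}$. The set $C$ was a candidate, so $f(C)<1+p(C)\le1+M$. By \eqref{eq:prices}, $p(T\setminus C)\le(n/M)\sum_{i\in T}p_i^2\le5n/M$. Applying \eqref{eq:cert} to $T\setminus C$ gives
\[
V\le f(C)+f(T\setminus C)\le25+M+\frac{40n}{M}+\frac{20\sqrt5\,\eps n}{\sqrt M}=O(M),
\]
because $n\le M^2$ and $\eps n\le M^{3/2}$.

\medskip\noindent\textbf{Part 3.}
Here $\kappa=1$, so \eqref{eq:cert} and \eqref{eq:prices} give $V\le24+32\sqrt V+40\,\eps\sqrt n\,V^{1/4}$. One of the three terms is at least $V/3$. Hence $V=O(1)$ or $V^{3/4}=O(\eps\sqrt n)$, as required.
\end{proof}

\begin{remark}[If the nearby function is known]
Suppose that we can also make value queries to $h$. With $u=1$, build a candidate $B\subseteq A'$ from the empty set by adding agents with $h(i\mid B)\ge2p_i$ for as long as possible. Then $p(B)\le h(B)/2$, and $h(X)\le h(B)+2p(X)$ for all $X\subseteq A'$. If $B$ is not a witness, then $h(B)<2$, so $f(X)\le4+4p(X)$. The argument of Part 1 now gives the ratio $O(\min\{\kappa,\sqrt n\})$ without demand queries. The extra loss of value queries in Table~\ref{tab:main} is therefore due to not knowing $h$.
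\end{remark}

\begin{remark}[Nearly additive rewards]
If $f$ is subadditive and $1$-close to an additive function, then it is $1$-close to the known function $\frac12\sum_{i\in S}f(\{i\})$, and hence also $2$-bounded. By the previous remark, value queries give a constant-factor approximation. So in our lower bounds, ``gross substitutes'' cannot be replaced by ``additive.''
\end{remark}

\section{Inapproximability Results for XOS and Subadditive}\label{sec:lower}

We treat demand queries in Section~\ref{sec:demand} and value queries in Section~\ref{sec:value}. In both cases we give a distribution over instances on which every deterministic algorithm fails with probability at least $1-2/n$. By averaging, every randomized algorithm fails with this probability on some instance. All set functions below are $0$ on the empty set, and their formulas refer to nonempty sets.

\subsection{Inapproximability Result for Demand Queries}\label{sec:demand}

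\begin{theorem}\label{thm:demand}
Let $\eps\in(0,1]$. Every randomized algorithm that makes at most $2^{n/4}$ value and demand queries loses a factor $\Omega(\min\{1+\eps n,\sqrt n\})$ on subadditive rewards that are $\eps$-close to a fixed gross-substitutes function.
\end{theorem}

We follow the construction of \citet{DEFK23}, with a spike of adjustable height. Let $k=\lfloor n/2\rfloor$ and $\sigma=\min\{\eps k/3,\sqrt k\}$. If $\sigma<100$, the claimed factor is a constant and there is nothing to prove. So assume $\sigma\ge100$, which implies $k\ge10^4$. All costs are $(\sigma+1)/k$. For a set $T$ of size $k$, define
\begin{align*}
h(S)&=3\sigma+|S|,\\
f_0(S)&=h(S)+\sigma\cdot\min\{3,\max\{0,|S|-k+1\}\},\\
f_T(S)&=f_0(S)+\sigma\cdot\ind{S=T}.
\end{align*}

\begin{claim}\label{cl:spike}
The function $f_T$ is monotone, subadditive and $\eps$-close to $h$. Under $f_T$, we have $g(T)\ge k/3$, and $g(S)\le4k/\sigma$ for all $S\ne T$.
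\end{claim}

\begin{proof}
The function $f_0$ is monotone and grows by $\sigma+1$ from size $k$ to size $k+1$, so $f_T$ is monotone. On nonempty sets, $f_T(S)-|S|$ lies in $[3\sigma,6\sigma]$, which implies subadditivity. The difference $f_T(S)-h(S)$ is zero if $|S|<k$, and otherwise lies between $0$ and $3\sigma\le\eps k\le\eps h(S)$.

All marginals at $T$ equal $2\sigma+1$, so $g(T)=\frac{\sigma}{2\sigma+1}f_T(T)\ge k/3$. Now let $S\ne T$. If $|S|\ge k$, all marginals at $S$ are at most $\sigma+1$, so $g(S)\le0$. If $2\le|S|<k$, they equal $1$, so $g(S)>0$ requires $|S|<k/\sigma$. In this case, and also if $|S|\le1$, we get $g(S)\le3\sigma+k/\sigma\le4k/\sigma$.
\end{proof}

\begin{claim}\label{cl:count}
For any prices $p$, there are at most $2^{n/2}$ sets $T$ for which the demand query has different answers under $f_T$ and $f_0$.
\end{claim}

\begin{proof}
The answers can differ only if $T$ is a demand set of $f_T$. Suppose it is, and let $C=\{i:p_i\le\sigma/2\}$. Adding two agents to $T$ raises its value by $\sigma+2$, so $|C\setminus T|\le1$. Comparing $T$ with the empty set gives $p(T)\le k+5\sigma\le2k$, so $|T\setminus C|\le4k/\sigma\le n/50$. Thus $T$ is within Hamming distance $n/10$ of $C$, which depends only on $p$. Since the binary entropy of $1/10$ is below $1/2$, there are at most $2^{n/2}$ such sets.
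\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:demand}]
Choose $T$ uniformly among the $\binom nk\ge2^n/(n+1)$ sets of size $k$. Consider the run of a deterministic algorithm on $f_0$. Each of its queries has a different answer under $f_T$ for at most $2^{n/2}$ sets $T$; for demand queries this is Claim~\ref{cl:count}, and for value queries there is at most one such set. Hence, except with probability $(2^{n/4}+1)(n+1)2^{-n/2}\le2/n$, the run on $f_T$ is the same and its output is not $T$. By Claim~\ref{cl:spike}, the algorithm loses a factor $\sigma/12$.
\end{proof}

\subsection{Inapproximability Result for Value Queries}\label{sec:value}

\begin{theorem}\label{thm:value}
Let $\eps=\eps(n)\in(0,1]$. Consider a randomized algorithm that makes polynomially many value queries, and rewards that are $\eps$-close to a monotone gross-substitutes function.
\begin{enumerate}
\item On XOS rewards, the algorithm loses a factor $\Omega((\eps^2n/\log^2n)^{2/3})$. It loses a factor $\omega(1)$ whenever $\eps=\omega(\sqrt{\log n/n})$.
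\item On subadditive rewards with $\eps\ge n^{-1/4}$, it loses a factor $\Omega((\eps n)^{2/3}/\log n)$.
\end{enumerate}
The hidden constants depend only on the polynomial that bounds the number of queries.
\end{theorem}

\subsubsection{Distribution Over Reward Functions}

Let $Q$ be the bound on the number of queries, and set
\[
K=\frac{3}{\eps^2}\ln\bigl(2n(Q+n+1)\bigr).
\]
Let $k$ be a real parameter, to be chosen later, with
\begin{equation}\label{eq:range}
12K\le k\le n/4.
\end{equation}
Put $\rho=k/n$. The hidden set $T$ contains each agent independently with probability $\rho$, conditioned on $k/2\le|T|\le2k$. By Chebyshev's inequality, this event has probability at least $1-4/k\ge1/2$.

We describe a set $S$ by two coordinates,
\[
x=\rho|S|\in[0,k]\qquad\text{and}\qquad y=|S\cap T|.
\]
Before conditioning, $x$ is the expectation of $y$. Define
\[
\Delta(x)=\eps(x+K),\qquad\phi(x)=4K+2x\Bigl(2+\ln\frac{2k}{x+K}\Bigr).
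\]
Our XOS reward $f_T$ and its nearby function $h_T$ are
\begin{align*}
f_T(S)&=\phi(x)+\med\{\,y-\Delta(x),\ x,\ y+\Delta(x)\,\},\\
h_T(S)&=\phi(x)+y-\Delta(x),
\end{align*}
where $\med$ is the median of three numbers. Our subadditive reward and its nearby function are
\begin{align*}
\hat f_T(S)&=K+\max\bigl\{f_T(S),\ (f_T(T)+K)\cdot\ind{S\supseteq T}\bigr\},\\
\hat h_T(S)&=K+h_T(S).
\end{align*}
All costs equal $\mu/(4k)$, where $\mu=1$ for the reward $f_T$ and $\mu=K$ for the reward $\hat f_T$.

\subsubsection{Properties of the Reward Functions}

Let $\Lambda=5+2\ln(2k/K)$. The derivative
\[
\phi'(x)=4+2\ln\frac{2k}{x+K}-\frac{2x}{x+K}
\]
is decreasing, so $\phi$ is concave. On $[0,k]$ we have $x+K\le2k$, and therefore
\begin{equation}\label{eq:phi}
\phi(x)\ge4(x+K),\qquad2\le\phi'(x)\le\Lambda-1.
\end{equation}
The property for which $\phi$ was chosen is
\begin{equation}\label{eq:slack}
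\phi(x)-x\phi'(x)=4K+\frac{2x^2}{x+K}\ge2(x+K).
\end{equation}

By \eqref{eq:phi}, the function $\phi-\Delta$ is positive and concave on $[0,k]$, with slope at least $1$. It stays nondecreasing and concave when its value at $0$ is lowered to $0$. So each of $h_T$ and $\hat h_T$ is an additive function plus a nondecreasing concave function of $|S|$. Moreover, for nonempty $S$,
\begin{equation}\label{eq:hbig}
h_T(S)\ge y+3(x+K).
\end{equation}

\begin{lemma}\label{lem:xos}
The function $f_T$ is monotone, XOS and $\eps$-close to $h_T$.
\end{lemma}

\begin{proof}
We have $0\le f_T(S)-h_T(S)\le2\eps(x+K)$, so closeness follows from \eqref{eq:hbig}.

For real $x\in(0,k]$ and $y\ge0$, define
\[
r(x,y)=\med\{\,\phi(x)-\Delta(x),\ \phi(x)+x-y,\ \phi(x)+\Delta(x)\,\}.
\]
Then $f_T(S)=y+r(x,y)$ and $r(x,y)\ge\phi(x)-\Delta(x)>0$. The function $y+r(x,y)$ is the median of three functions that are nondecreasing in both $x$ and $y$, so $f_T$ is monotone. We need two further facts:
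\begin{enumerate}
\item[(i)] $r(x,y)$ is nonincreasing in $y$;
\item[(ii)] $r(x,y)/x$ is nonincreasing in $x$.
\end{enumerate}
Fact (i) is immediate. For (ii), fix $y$. The function $r(\cdot,y)$ is continuous, and $(0,k]$ splits into finitely many intervals on each of which it equals one of the three expressions. It suffices to check that $r-x\,\partial r/\partial x\ge0$ inside each interval. Where $r=\phi\pm\Delta$, this quantity is $\phi-x\phi'\pm\eps K$, which is nonnegative by \eqref{eq:slack}. Where $r=\phi+x-y$, it is $\phi-x\phi'-y$. There we have $y\le x+\Delta(x)\le2(x+K)$, so it is again nonnegative by \eqref{eq:slack}.

Now fix a nonempty set $S$ with coordinates $(x,y)$. Let $a_S$ be the additive function that gives weight
\[
\ind{i\in T}+\frac{r(x,y)}{|S|}
\]
to each $i\in S$, and weight $0$ to all other agents. Then $a_S(S)=f_T(S)$. For a nonempty $S'\subseteq S$ with coordinates $(x',y')$, facts (ii) and (i) give
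\[
a_S(S')=y'+\frac{x'}{x}\,r(x,y)\le y'+r(x',y)\le y'+r(x',y')=f_T(S').
\]
For an arbitrary $S'$, it follows that $a_S(S')=a_S(S'\cap S)\le f_T(S'\cap S)\le f_T(S')$. Hence $f_T=\max_Sa_S$, and $f_T$ is XOS.
\end{proof}

\begin{lemma}\label{lem:subadd}
The function $\hat f_T$ is monotone and subadditive. If $k\ge2K/\eps$, it is $\eps$-close to $\hat h_T$.
\end{lemma}

\begin{proof}
A maximum of monotone functions is monotone. Since $f_T(S)\ge f_T(T)$ for $S\supseteq T$, every nonempty $S$ satisfies
\[
K\le\hat f_T(S)-f_T(S)\le K+K\cdot\ind{S\supseteq T}.
\]
So for nonempty $S$ and $S'$,
\[
\hat f_T(S\cup S')\le f_T(S)+f_T(S')+2K\le\hat f_T(S)+\hat f_T(S').
\]
Now let $k\ge2K/\eps$. If $S\supseteq T$, then $y\ge k/2\ge K/\eps$. Hence for all nonempty $S$, we have $0\le\hat f_T(S)-\hat h_T(S)\le2\eps(x+K)+\eps y$. By \eqref{eq:hbig}, this is at most $\eps\hat h_T(S)$.
\end{proof}

Call $S$ \emph{balanced} if $|y-x|\le\Delta(x)$. The next lemma shows that on balanced sets, both rewards depend only on $|S|$. In particular, the spike of $\hat f_T$ is invisible there, even on supersets of $T$.

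\begin{lemma}\label{lem:balanced}
(a) If $S\subseteq T$ and $|S|\ge2K$, then $f_T(S)=h_T(S)$. (b) If $S$ is nonempty and balanced, then $f_T(S)=\phi(x)+x$ and $\hat f_T(S)=K+\phi(x)+x$.
\end{lemma}

\begin{proof}
In (a) we have $x=\rho y\le y/4$ and $K\le y/2$. So $x+\Delta(x)\le2x+K\le y$, and the median in the definition of $f_T$ is $y-\Delta(x)$.

In (b) the median is $x$. This gives the formula for $f_T$, and the one for $\hat f_T$ unless $S\supseteq T$. If $S\supseteq T$, then $|T|=y\le x+\Delta(x)\le2x+K$. Using (a), and the fact that $\phi-\Delta$ has slope at least $1$, we get
\[
f_T(S)-f_T(T)\ge h_T(S)-h_T(T)\ge x-\rho|T|\ge\frac{|T|-K}{2}-\frac{|T|}{4}\ge K,
\]
because $|T|\ge k/2\ge6K$. So the maximum in the definition of $\hat f_T(S)$ equals $f_T(S)$.
\end{proof}

\subsubsection{Properties of the Principal's Utility Function}

\begin{lemma}\label{lem:utility}
Under either reward, with its corresponding $\mu$, we have $g(T)\ge k/4$. If $S$ and all sets $S\setminus\{i\}$ with $i\in S$ are balanced, then
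\[
g(S)\le6K+\frac{4\Lambda^2k^3}{\mu n^2}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:balanced}(a), $f_T$ agrees with $h_T$ on $T$ and on all sets $T\setminus\{i\}$. So the marginals at $T$ are at least $1$ under $f_T$, and at least $K+1$ under $\hat f_T$. In both cases the shares sum to at most $|T|/(4k)\le1/2$. The reward of $T$ is at least $|T|\ge k/2$, so $g(T)\ge k/4$.

Now let $S$ be a nonempty set as in the statement. By Lemma~\ref{lem:balanced}(b) and \eqref{eq:phi}, its reward is at most $5K+\Lambda x$. If $|S|=1$, this is at most $6K$, since $\Lambda\rho\le(5+2\ln n)/4\le K$. If $|S|\ge2$, the same two facts show that all marginals at $S$ are at most $\Lambda\rho$. Then $g(S)>0$ requires $|S|\cdot\mu/(4k)<\Lambda\rho$, that is, $x<4\Lambda\rho^2k/\mu$. Substituting this into $5K+\Lambda x$ proves the bound.
\end{proof}

\subsubsection{Putting It All Together}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
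Fix a deterministic algorithm and one of the two families of rewards. Run the algorithm on the symmetric submodular reward $\phi(x)+x$ or $K+\phi(x)+x$, respectively, and let $S$ be its output. List the queried sets, the set $S$, and the sets $S\setminus\{i\}$ for $i\in S$. This list has at most $Q+n+1$ members and does not depend on $T$.

Before we condition on $|T|$, Bernstein's inequality shows that a fixed set is unbalanced with probability at most
\[
2\exp\Bigl(-\frac{\eps^2(x+K)^2}{3(x+K)}\Bigr)\le2e^{-\eps^2K/3}=\frac1{n(Q+n+1)}.
\]
Conditioning at most doubles this probability. So with probability at least $1-2/n$, all listed sets are balanced. In that event, by Lemma~\ref{lem:balanced}(b), the algorithm also outputs $S$ on the true reward, and Lemma~\ref{lem:utility} applies to $S$.

It remains to choose $k$. Let $z=n\sqrt\mu/K$, suppose that $z\ge e^{10}$, and set
\[
\gamma=(z/\ln z)^{2/3},\qquad k=\gamma K.
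\]
Then $\gamma\ge12$, which is the first inequality in \eqref{eq:range}. Also, $\Lambda=5+2\ln(2\gamma)\le2\ln z$. Provided that $k\le n/4$, Lemma~\ref{lem:utility} gives
\[
g(S)\le6K+\frac{4K\Lambda^2\gamma^3}{z^2}\le22K\qquad\text{and}\qquad g(T)\ge\frac{\gamma K}{4}.
\]
So the algorithm loses a factor $\gamma/88$. We now check the remaining conditions for each family. Since $Q$ is polynomial, $K=\Theta(\eps^{-2}\log n)$.

\medskip\noindent\textbf{Part 1.}
Here $\mu=1$ and $z=n/K=\Theta(\eps^2n/\log n)$. If $z<e^{10}$, the claimed factor is at most a constant and there is nothing to prove. Otherwise $k/n=\gamma/z\le z^{-1/3}\le1/4$, and Lemma~\ref{lem:xos} shows that the rewards are in the required class. Since $z\le n$, we have $\gamma=\Omega((\eps^2n/\log^2n)^{2/3})$. If $\eps=\omega(\sqrt{\log n/n})$, then $z$, and with it $\gamma$, tends to infinity.

\medskip\noindent\textbf{Part 2.}
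Here $\mu=K$ and $z=n/\sqrt K=\Theta(\eps n/\sqrt{\log n})$. As $\eps\ge n^{-1/4}$, we have $z\ge e^{10}$ for large $n$, and $\gamma=\Theta((\eps n)^{2/3}/\log n)$. If $\gamma\le\sqrt n$, the claim follows from Theorem~\ref{thm:demand}. If $\gamma>\sqrt n$, then the identity $\gamma^3K=n^2/\ln^2z$ gives
\[
\frac kn=\frac{n}{\gamma^2\ln^2z}\le\frac14.
\]
Moreover, $k/K=\gamma>\sqrt n\ge2/\eps$ for $n\ge16$. So Lemma~\ref{lem:subadd} shows that the rewards are in the required class.
\end{proof}

\end{document}
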